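\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Threshold Compensation on a GenAI Content Platform\\ with a Bounded Commission Rate: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content platform can counter the distortion caused by generative AI (GenAI) by paying creators for what they post. In the mean field model of \citet{C26a}, the platform loses nothing by paying one fixed amount for every item whose ratio of consumer density to GenAI density reaches a threshold. That result assumes that the ratio has a distribution with a density and that $\gamma\le 2\alpha/(1+\alpha)$, where $\gamma$ is the commission rate and $\alpha$ is the elasticity of engagement. Its proof perturbs an equilibrium repeatedly. We give a short, self-contained proof that constructs the threshold scheme and its equilibrium directly, using an accounting inequality, the AM--GM inequality and the intermediate value theorem. For measurable densities bounded above and away from zero, it needs only an atomless ratio and the weaker bound $\gamma\le\alpha(2-\alpha)$.
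\end{abstract}

\section{Introduction}

Generative AI (GenAI) lets a creator post content at almost no cost, but its output follows the distribution of the model rather than the tastes of the audience. A platform that cannot see how an item was made can still pay for items according to their type. It must then choose from an infinite-dimensional family of payment rules, each of which also rewards GenAI output that happens to land in the right place.

\citet{C26a} studies this choice in a model where tastes have density $p$, GenAI output has density $g$, the commission rate is $\gamma$, and engagement has elasticity $\alpha$. The main theorem on the platform's design problem, Proposition~4.5 there, reduces the choice to two numbers. Suppose that the distribution of $r=p/g$ has a density and that $\gamma\le 2\alpha/(1+\alpha)$. Then any equilibrium profit under any scheme is matched or exceeded at an equilibrium of a scheme $w\cdot\one[r\ge s]$. Two lines of argument bear on this result.

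\emph{Local perturbation:} The original proof uses two operations. One averages the payments over a thin band of values of $r$. The other moves payments from a band with low $r$ to a band with high $r$. Each operation changes the return to GenAI for every creator, so the equilibrium and all other payments have to be recomputed to first order. The operations are then repeated to arrive at a threshold scheme, and the convergence of this process is left implicit. We know of no other proof.\footnote{Result numbers and comparisons refer to the April 2026 version. The revision \citep{C26b} places its proofs in an online appendix, which we have not seen.}

\emph{Likelihood-ratio contracts:} Rewarding outcomes with a high likelihood ratio is a classical response to moral hazard \citep{GH83,I90}. \citet{STR23} show that, for one agent with two actions, the optimality of an all-or-nothing contract under a budget is equivalent to the lemma of \citet{NP33}. These results do not cover the present model, in which the creators' choices jointly determine the revenue of every item.

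In this work we prove the theorem without perturbation, iteration or a fixed-point theorem. The key observation is that total payments to creators are bounded below in terms of just two numbers, the share of GenAI content and the return to using GenAI. This removes the payment rule from the problem. What is left is a comparison of content densities, and the better density comes with an equilibrium in closed form. The proof needs only that $r$ is atomless and that $\gamma\le\alpha(2-\alpha)$. For $\alpha=1/2$, for instance, this extends the range from $\gamma\le 2/3$ to $\gamma\le 3/4$. The same formulas also give a brief proof of the equilibrium characterization in Proposition~5.3 of \citet{C26a}.

The closest work is that paper, whose model is in turn related to that of \citet{Y24}. Besides the model and the statements, we owe to it the densities $q_t$ in \eqref{eq:qt} and the break-even formula \eqref{eq:kappa}. Separating an outcome from the cost of implementing it follows \citet{GH83}. Our comparison of densities combines water-filling \citep[Example~5.2]{BV04} with the Neyman--Pearson argument, also known as the bathtub principle \citep[Theorem~1.14]{LL01}. Everything we need from these sources is proved below.

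\section{Model}

Let $\X\subset\mathbb{R}^d$ be compact. Let $\mathcal{D}(\X)$ be the set of measurable functions on $\X$ with values in a compact subset of $(0,\infty)$, and let $\mathcal{P}(\X)$ consist of those with integral one. Integrals are with respect to Lebesgue measure, over $\X$ unless a domain is shown.

\subsection{Basic Setups}

Fix $p,g\in\mathcal{P}(\X)$, $c>0$, $\alpha\in(0,1)$ and $\gamma\in[0,1)$. Creators and consumers each have density $p$. A creator $x$ can make the item $x$ by hand at cost $c$, draw an item from $g$ for free, or stay out and earn zero. When content has density $q$, the total engagement and the creator's revenue from an item $x$ are
\[
F(q):=\int p^\alpha q^{1-\alpha},\qquad V(x;q):=(1-\gamma)\left(\frac{p(x)}{q(x)}\right)^{\alpha}.
\]
A \emph{compensation scheme} is a function $W:\X\times\mathcal{D}(\X)\to\mathbb{R}_{\ge0}$, integrable in its first argument. The compensated revenue and the platform's profit are
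\[
V^W(x;q):=V(x;q)+W(x;q),\qquad \Pi^W(q):=\gamma F(q)-\int W(\cdot\,;q)\,q.
\]

\subsection{Summary and Equilibrium Concept}

GenAI always earns a positive amount, so no creator stays out. A strategy is therefore a measurable $\beta:\X\to[0,1]$, where $\beta(x)$ is the probability that $x$ uses GenAI.

\begin{definition}
For a strategy $\beta$ and $q\in\mathcal{D}(\X)$, the \emph{GenAI share} and the \emph{break-even revenue} are
\[
m:=\int\beta p,\qquad K:=c+\int V^W(\cdot\,;q)\,g.
\]
The pair $(\beta,q)$ is an \emph{equilibrium} under $W$ if, at every point of $\X$,
\begin{equation}\label{eq:equilibrium}
q=(1-\beta)p+mg,\qquad V^W\ge K\ \text{ where }\beta<1,\qquad V^W\le K\ \text{ where }\beta>0.
\end{equation}
\end{definition}

The two inequalities say that each creator chooses optimally between the payoff $V^W(x;q)-c$ of manual creation and the payoff $K-c$ of GenAI. The equation implies $q\in\mathcal{P}(\X)$.

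\subsection{Discussion and Comments}

Our class $\mathcal{D}(\X)$ is that of the revision \citep{C26b}. The April version also asks densities to be upper semicontinuous, although its proof does not check this for the equilibrium it produces. Our equilibrium density has the form $\max\{mg,\ \lambda p\,\one[p/g\ge s]\}$, which is upper semicontinuous when $p$ is and $g$ is continuous. We do not claim semicontinuity otherwise.

\section{Compensation Schemes}

We use the notation
\[
r:=\frac pg,\qquad \bar r:=\sup r,\qquad L_s:=\{r<s\},\qquad P(B):=\int_B p,\qquad G(B):=\int_B g.
\]
The measures $P$ and $G$ have the same null sets. We also put $v_m(\rho):=(1-\gamma)(\rho/m)^\alpha$, so that $V=v_m(r)$ wherever $q=mg$.

\subsection{General Compensation Schemes}

The first lemma bounds the profit by an expression in which $W$ no longer appears.

\begin{lemma}[Accounting]\label{lem:account}
Let $(\beta,q)$ be an equilibrium under any scheme $W$, and let $A:=\{\beta=1\}$. Then $G(A)>0$, $m>0$, and
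\begin{gather}
\int_A\bigl(K-v_m(r)\bigr)g\ \ge\ c,\label{eq:incentive}\\
\Pi^W(q)\ \le\ F(q)+cm-K.\label{eq:profit}
\end{gather}
Equality holds in \eqref{eq:profit} if $V^W=K$ outside $A$.
\end{lemma}

In words, the total surplus is $F(q)-c(1-m)$, and each creator keeps at least the GenAI payoff $K-c$. The platform therefore wants $F(q)$ high and $K$ low. Both aims are served by placing $A$ where $r$ is smallest.

\subsection{Threshold Compensation Schemes}

\begin{definition}
Let $m,\lambda,s>0$ satisfy $m\le\lambda s$ and
\begin{equation}\label{eq:mass}
mG(L_s)+\lambda P(\X\setminus L_s)=1.
\end{equation}
The \emph{threshold density} with parameters $(m,\lambda,s)$ equals $mg$ on $L_s$ and $\lambda p$ outside $L_s$.
\end{definition}

The basic examples, for which $m=\lambda s$, are
\begin{equation}\label{eq:qt}
q_t:=\frac{\max\{p,tg\}}{Z(t)},\qquad Z(t):=\int\max\{p,tg\}\ge1,\qquad t>0.
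\end{equation}
Their parameters are $(m_t,1/Z(t),t)$, where $m_t:=t/Z(t)$. Since $1/m_t=\int\max\{p/t,g\}$, the share $m_t$ is continuous and nondecreasing in $t$, tends to $0$ as $t\to0$, and equals $1$ at $t=\bar r$.

When $G(L_s)>0$, define the number $\kappa(m,s)$ by
\begin{equation}\label{eq:kappa}
\int_{L_s}\bigl(\kappa(m,s)-v_m(r)\bigr)g=c.
\end{equation}
This will be the break-even revenue at a threshold density. For all $m,s>0$ define the continuous function
\[
\Delta(m,s):=\int\max\{v_m(s)-v_m(r),0\}\,g.
\]
Both $\kappa$ and $\Delta$ are nonincreasing in $m$, and they are related by
\begin{equation}\label{eq:gap}
\kappa(m,s)-v_m(s)=\frac{c-\Delta(m,s)}{G(L_s)}.
\end{equation}

\begin{lemma}[Implementation]\label{lem:implement}
Let $q$ be a threshold density with parameters $(m,\lambda,s)$ such that $G(L_s)>0$, $\Delta(m,s)\le c$ and $\lambda\le1$. Put
\begin{equation}\label{eq:implement}
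w:=\kappa(m,s)-(1-\gamma)\lambda^{-\alpha},\qquad \beta:=1-\left(\lambda-\frac mr\right)\one[r\ge s].
\end{equation}
Then $w\ge0$, and $(\beta,q)$ is an equilibrium under $W=w\cdot\one[r\ge s]$. Its GenAI share is $m$, its break-even revenue is $\kappa(m,s)$, and
\[
\Pi^W(q)=F(q)+cm-\kappa(m,s).
\]
\end{lemma}

These densities thus attain the bound \eqref{eq:profit}. The next lemma compares their engagement with that of other densities.

\begin{lemma}[Sorting]\label{lem:sort}
Let $q$ be a threshold density with parameters $(m,\lambda,s)$, and let $\tilde q\in\mathcal{P}(\X)$ satisfy $\tilde q\ge mg$. If $m=\lambda s$, or if $G(\{\tilde q=mg\})\ge G(L_s)$, then $F(\tilde q)\le F(q)$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume that $r$ has an atomless distribution under $p$ and that $\gamma\le\alpha(2-\alpha)$. Let $(\tilde\beta,\tilde q)$ be an equilibrium under any compensation scheme $\widetilde W$. Then there are $s\in[\inf r,\sup r]$ and $w\ge0$ such that the scheme
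\[
W(x;q):=w\cdot\one[r(x)\ge s]
\]
has an equilibrium $(\beta,q)$ with $\Pi^W(q)\ge\Pi^{\widetilde W}(\tilde q)$.
\end{theorem}

Since $(2-\alpha)(1+\alpha)=2+\alpha(1-\alpha)>2$, we have $2\alpha/(1+\alpha)<\alpha(2-\alpha)$. The hypotheses of Proposition~4.5 of \citet{C26a} therefore imply ours.

The proof starts from the density $q_t$ with the same GenAI share as $\tilde q$. If implementing $q_t$ would take a negative payment, then paying nothing is already at least as good as $\widetilde W$. Otherwise we raise the threshold until $L_s$ has as much $G$-mass as $\{\tilde\beta=1\}$, stopping early if the constraint $\Delta\le c$ requires it. Compared with the given equilibrium, engagement is no lower and the break-even revenue is no higher. Finally, if the resulting $\lambda$ exceeds $1$, we lower it to $1$. Only this last step uses the bound on $\gamma$.

\section{Equilibrium Analysis}

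A \emph{revenue-threshold} scheme is $W^{\underline v,w}(x;q):=w\cdot\one[V(x;q)\ge\underline v]$, where $\underline v,w\ge0$. The following characterization holds for all $\gamma\in[0,1)$ and allows $r$ to have atoms.

\begin{proposition}\label{prop:revenue}
Let $t\in(0,\bar r]$ satisfy $G(L_t)>0$ and $\Delta(m_t,t)\le c$, and put
\[
\underline v:=(1-\gamma)Z(t)^\alpha,\qquad w:=\kappa(m_t,t)-\underline v.
\]
Then $q_t$, with the strategy in \eqref{eq:implement}, is an equilibrium under $W^{\underline v,w}$ with $K=\underline v+w$. Creators in $L_t$ strictly prefer GenAI, and all others are indifferent.

Conversely, consider an equilibrium under some $W^{\underline v,w}$ in which $K=\underline v+w$, no creator strictly prefers manual creation, and some creator is indifferent. Then the scheme and the equilibrium arise in this way from such a $t$.
\end{proposition}

This recovers Proposition~5.3 of \citet{C26a}, where $t$ is written $\underline r(\underline v)$ and $\kappa(m_t,t)$ is written $\widetilde V^{\underline v}(g)+c$.\footnote{The displayed definition of $\widetilde V^{\underline v}(g)$ there has $1-\gamma$ in the coefficient of $M_g$ where the accompanying proof uses $\underline v$. We follow the proof.} Our three conditions on $t$ are equivalent to $1-\gamma<\underline v\le(1-\gamma)\bar r^{\alpha}$ and $\underline v\le\kappa(m_t,t)$.

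\section{Conclusion}

When $r$ is atomless and $\gamma\le\alpha(2-\alpha)$, the sufficiency of threshold schemes follows from one bound on payments and one comparison of densities. We have not determined the largest range of $\gamma$ for which it holds. Note also that Theorem~\ref{thm:main} uses threshold densities with $m\le\lambda s$, while Proposition~\ref{prop:revenue} reaches only those with $m=\lambda s$. The two results therefore do not show that revenue-threshold schemes are optimal among all schemes, and it would be useful to quantify the difference in profit.

\appendix
\begin{center}
{\Large Appendix}
\end{center}
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:account}}
\begin{proof}
We have $V^W\ge K$ outside $A$ and $V^W\ge V$ everywhere. Hence
\[
c=\int(K-V^W)g\le\int_A(K-V)g.
\]
Since $c>0$, it follows that $G(A)>0$ and $m\ge P(A)>0$. On $A$ we have $q=mg$, so $V=v_m(r)$, which gives \eqref{eq:incentive}. Next, $\int Vq=(1-\gamma)F(q)$, and therefore
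\[
F(q)-\Pi^W(q)=\int V^Wq=\int V^W(1-\beta)p+m\int V^Wg\ \ge\ (1-m)K+m(K-c).
\]
The right side is $K-cm$, and equality holds if $V^W=K$ outside $A$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:implement}}
\begin{proof}
Write $\kappa=\kappa(m,s)$. By \eqref{eq:gap},
\[
\kappa\ge v_m(s)\ge v_m(m/\lambda)=(1-\gamma)\lambda^{-\alpha},
\]
so $w\ge0$. Where $r\ge s$ we have $0<m/r\le\lambda\le1$, so $\beta$ takes values in $[0,1]$. Substitution gives $q=(1-\beta)p+mg$, and integrating this gives $\int\beta p=m$.

On $L_s$ we have $\beta=1$ and $V^W=v_m(r)<\kappa$. Outside $L_s$ we have $V^W=(1-\gamma)\lambda^{-\alpha}+w=\kappa$. Thus \eqref{eq:kappa} reads $\int(\kappa-V^W)g=c$, which says that $K=\kappa$. This verifies \eqref{eq:equilibrium}. The profit formula is the equality case of Lemma~\ref{lem:account}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sort}}
\begin{proof}
For any nondecreasing $h$, any $s>0$ and any measurable $B\subset\X$, we have $(\one_B-\one_{L_s})(h(r)-h(s))\ge0$ pointwise. Integration gives the bathtub inequality
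\begin{equation}\label{eq:bathtub}
\int_Bh(r)g-\int_{L_s}h(r)g\ \ge\ h(s)\bigl(G(B)-G(L_s)\bigr).
\end{equation}

For $\rho,u>0$ define
\[
\ell(\rho,u):=\alpha\lambda^{1-\alpha}\rho+(1-\alpha)\lambda^{-\alpha}u-\rho^\alpha u^{1-\alpha}.
\]
By the weighted AM--GM inequality, $\ell\ge0$, with equality on the line $u=\lambda\rho$. Being convex in each variable, $\ell$ grows as either variable moves away from that line. Every $f\in\mathcal{P}(\X)$ satisfies
\[
\int\ell(r,f/g)\,g=\alpha\lambda^{1-\alpha}+(1-\alpha)\lambda^{-\alpha}-F(f).
\]
It suffices to show that this integral is at least as large for $\tilde q$ as for $q$.

Let $\theta:=m/\lambda\le s$. On $L_\theta$ we have $\lambda r<m=q/g\le\tilde q/g$, so $\ell(r,\tilde q/g)\ge\ell(r,q/g)$ pointwise. For the rest of $\X$, put $B:=\{\tilde q=mg\}$ and $h(\rho):=\ell(\rho,m)\one[\rho\ge\theta]$. The function $h$ is nonnegative and nondecreasing, and
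\[
\int_{\X\setminus L_\theta}\ell(r,\tilde q/g)\,g\ \ge\ \int_Bh(r)g\ \ge\ \int_{L_s}h(r)g\ =\ \int_{\X\setminus L_\theta}\ell(r,q/g)\,g.
\]
If $m=\lambda s$, the middle inequality holds because $h(r)=0$ on $L_s$. If $G(B)\ge G(L_s)$, it follows from \eqref{eq:bathtub}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $m$, $K$ and $A$ belong to $(\tilde\beta,\tilde q)$ as in Lemma~\ref{lem:account}, and write $\widetilde\Pi:=\Pi^{\widetilde W}(\tilde q)$. Then $\tilde q\ge mg$, with equality exactly on $A$. Choose $t\in(0,\bar r]$ with $m_t=m$, taking $t=\bar r$ if $m=1$.

\medskip
\emph{Part 1 (If $\Delta(m,t)>c$, no compensation is needed):}
The continuous function $\tau\mapsto\Delta(m_\tau,\tau)$ vanishes for $\tau\le\inf r$, so it equals $c$ at some $\tau\in(\inf r,t)$. Then $G(L_\tau)>0$, and \eqref{eq:gap} gives $\kappa(m_\tau,\tau)=(1-\gamma)Z(\tau)^\alpha$. Lemma~\ref{lem:implement} therefore implements $q_\tau$ with $w=0$. Since $\tilde q\ge mg\ge m_\tau g$, Lemma~\ref{lem:sort} gives
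\[
\widetilde\Pi\le\gamma F(\tilde q)\le\gamma F(q_\tau),
\]
and the right side is the profit at $q_\tau$. From now on we assume $\Delta(m,t)\le c$.

\medskip
\emph{Part 2 (Choosing the threshold):}
As $r$ is atomless, there is $s_A\in[\inf r,\bar r]$ with $G(L_{s_A})=G(A)$. Let $s$ be the largest point of $[t,\max\{t,s_A\}]$ with $\Delta(m,s)\le c$. Then
\[
\text{(i)}\ \ s=t\ \text{ or }\ t<s\le s_A,\qquad\qquad\text{(ii)}\ \ s\ge s_A\ \text{ or }\ \Delta(m,s)=c.
\]
Either alternative in (ii) gives $G(L_s)>0$, so $\inf r<s\le\bar r$.

We use (i) to compare engagement. If $s=t$, let $q:=q_t$ and $\lambda:=1/Z(t)$. If $s>t$, then $t<\bar r$, so $m<1$ and $G(L_s)\le G(A)<1$. We can then solve \eqref{eq:mass} for $\lambda$. Since
\[
1=\int q_t\ \ge\ mG(L_s)+\frac mt\,P(\X\setminus L_s),
\]
we get $\lambda\ge m/t>m/s$, and we let $q$ be the threshold density with parameters $(m,\lambda,s)$. In both cases Lemma~\ref{lem:sort} gives $F(\tilde q)\le F(q)$.

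We use (ii) to compare break-even revenues. Write $\kappa=\kappa(m,s)$, so that $\kappa\ge v_m(s)$ by \eqref{eq:gap}. We claim that
\begin{equation}\label{eq:claim}
\int_A\bigl(\kappa-v_m(r)\bigr)g\le c.
\end{equation}
If $\Delta(m,s)=c$, then $\kappa=v_m(s)$, and the integral is at most $\Delta(m,s)=c$. If $s\ge s_A$, then \eqref{eq:bathtub}, applied to $h=v_m$ and $B=A$ at the level $s_A$, gives the first inequality in
\[
\int_A\bigl(\kappa-v_m(r)\bigr)g\ \le\ \int_{L_{s_A}}\bigl(\kappa-v_m(r)\bigr)g\ \le\ \int_{L_s}\bigl(\kappa-v_m(r)\bigr)g=c.
\]
The second holds because the integrand is nonnegative on $L_s$. This proves \eqref{eq:claim}. Comparing it with \eqref{eq:incentive} and using $G(A)>0$, we get $\kappa\le K$. Hence, by \eqref{eq:profit},
\begin{equation}\label{eq:dominate}
\widetilde\Pi\le F(q)+cm-\kappa(m,s).
\end{equation}
If $\lambda\le1$, Lemma~\ref{lem:implement} completes the proof.

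\medskip
\emph{Part 3 (If $\lambda>1$, lower it to $1$):}
Let $m':=P(L_s)/G(L_s)$. By \eqref{eq:mass} and the definition of $L_s$, we have $mG(L_s)\le P(L_s)\le sG(L_s)$, so $m\le m'\le s$. Let $q'$ be the threshold density with parameters $(m',1,s)$. Since $\Delta(m',s)\le\Delta(m,s)\le c$, Lemma~\ref{lem:implement} implements $q'$ with profit $F(q')+cm'-\kappa(m',s)$. Also $\kappa(m',s)\le\kappa(m,s)$. By \eqref{eq:dominate}, it remains to show that
\begin{equation}\label{eq:last}
F(q)-F(q')\le c\,(m'-m).
\end{equation}

Let $\sigma:=s/m'$, and let $a$ be the $G$-average of $(r/m')^\alpha$ over $L_s$. The concavity of $u\mapsto u^{1-\alpha}$, together with $\int(q-q')=0$, gives
\[
F(q)-F(q')\le(1-\alpha)\int\left[\left(\frac p{q'}\right)^{\alpha}-1\right](q-q')=(1-\alpha)\,G(L_s)\,(1-a)\,(m'-m),
\]
where the bracket vanishes outside $L_s$. On $L_s$ the function $r/m'$ has $G$-average $1$ and is at most $\sigma$. Averaging $(r/m')^\alpha\ge\sigma^{\alpha-1}r/m'$ therefore gives $a\ge\sigma^{\alpha-1}$. By AM--GM,
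\[
(1-\alpha)\sigma^\alpha+\alpha a\ \ge\ \sigma^{\alpha(1-\alpha)}a^\alpha\ \ge\ 1,
\]
that is, $1-a\le(1-\alpha)(\sigma^\alpha-a)$. The hypothesis on $\gamma$ says that $(1-\alpha)^2\le1-\gamma$, so
\[
(1-\alpha)\,G(L_s)\,(1-a)\ \le\ (1-\alpha)^2\,G(L_s)\,(\sigma^\alpha-a)=\frac{(1-\alpha)^2}{1-\gamma}\,\Delta(m',s)\ \le\ c.
\]
This proves \eqref{eq:last} and the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:revenue}}
\begin{proof}
At $q_t$ we have $V<\underline v$ on $L_t$ and $V=\underline v$ elsewhere. Hence $W^{\underline v,w}(\cdot\,;q_t)=w\cdot\one[r\ge t]$, and the first statement follows from Lemma~\ref{lem:implement}.

For the converse, $V^W\le K=\underline v+w$ holds everywhere, which forces $V\le\underline v$. Thus $\underline v>0$ and $q\ge\lambda p$, where $\lambda:=((1-\gamma)/\underline v)^{1/\alpha}$. Wherever $q>\lambda p$ we have $V^W=V<\underline v\le K$, so $\beta=1$ and $q=mg$. Since $q\ge mg$ everywhere, it follows that $q=\max\{\lambda p,mg\}$.

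Put $t:=m/\lambda$, which is positive by Lemma~\ref{lem:account}. Integrating $q$ gives $\lambda Z(t)=1$. Hence $q=q_t$, $m=m_t$ and $\underline v=(1-\gamma)Z(t)^\alpha$, and \eqref{eq:equilibrium} determines $\beta$. We have $V^W=v_m(r)<K$ on $L_t$ and $V^W=K$ elsewhere, so the definition of $K$ becomes $\int_{L_t}(K-v_m(r))g=c$. Therefore $G(L_t)>0$ and $\underline v+w=K=\kappa(m,t)$. As $K\ge\underline v=v_m(t)$, identity \eqref{eq:gap} gives $\Delta(m,t)\le c$. Finally, an indifferent creator lies outside $L_t$, so $t\le\bar r$.
\end{proof}

\end{document}
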